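# Averaged Representative Approaches and the Communication Cost of Variable Selection under Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much communication variable selection requires when the data of a generalized linear model (GLM) cannot be pooled. Let $R$ bound the linear predictors. We propose a representative approach that averages $m$ submodels. It returns a model with at most $mk$ variables that fits essentially as well as the best model with $k$ variables. It exchanges $e^{2R/m}$ bits, up to polynomial factors, for every design and every division of the data among the sites. For logistic regression and every $m\ge2$, we prove that no protocol can improve the constant 2 in this exponent. The averaged estimator also satisfies a Kullback–Leibler oracle inequality with remainder of order $Rk\log p$, where $p$ is the number of predictors. For $k\le\sqrt p$, no estimator of the coefficients has a better worst-case rate, even with pooled data. Thus, model averaging attains the optimal risk with polynomial communication, whereas any procedure that reports only $O(k)$ variables can need exponentially many bits.

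**Keywords:** communication complexity; data localization; model averaging; model selection; variable selection

## 1. Introduction

Large datasets are often stored at sites that may not pool their records. Fitting one GLM to such data is a convex problem, which needs little communication. Choosing among $2^p$ submodels is a different matter. For the normal linear model, the cross-product matrices determine every submodel fit. Logistic and Poisson regression have no such summary.

Divide-and-conquer and surrogate-likelihood approaches recover sparse models from distributed data [1–4]. Their guarantees require conditions, such as restricted eigenvalues, that limit collinearity. The communication lower bounds for distributed regression in [5,6] are polynomial in the dimension.

Subsampling and sketching approaches replace the data by a small weighted set [7–9]. Logistic regression has no small coreset in general, and the bounds in [8,9] depend on a parameter that can be arbitrarily large for nearly separable data.

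The closest earlier results come from theoretical computer science. Boosting learns a majority vote of classifiers with little communication [10], while learning a single classifier from the same class can be exponentially more expensive [11]. For streaming set cover with $n$ elements, approximation within a factor $\alpha$ takes space proportional to $n^{1/\alpha}$ [12,13]. These results do not cover likelihoods with noisy responses, where an information criterion compares sums of $N$ terms to within $O(1)$.

Li and Yang [14] addressed data localization by replacing each block with a representative that matches its score. Zheng, Li, and Yang [15] refined this into the response-aided score-matching representative (RASMR) approach and applied it to model selection. They showed that their approximate AIC and BIC converge to the true values as the blocks shrink. Three questions remain: (1) how much must the sites exchange to select variables; (2) can this be done under collinearity, a problem raised in [15]; and (3) how well does the resulting model predict?

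In this paper, we answer these questions for worst-case data. Our main result (Theorems 1 and 2) is that matching the best $k$-variable logistic model with $mk$ variables, $m\ge2$, costs

$$\exp\{(2+o(1))R/m\}\quad\text{bits},$$

up to polynomial factors. The upper bound holds for a class of GLMs that includes Poisson regression. Theorem 3 shows that an exponential cost persists for binary predictors under a correctly specified model. Theorem 4 shows that averaging attains the minimax prediction risk. To our knowledge, no trade-off of this kind has been published for GLMs. All proofs are given in the appendices.

## 2. Averaged Representatives for Localized Data under GLM

### 2.1. The Model and the Cost of Communication

The records $(\mathbf X_i,y_i)$, $i=1,\dots,N$, with $\mathbf X_i\in\mathbb R^p$, are divided arbitrarily among $K$ sites. We consider a canonical GLM with negative log-likelihood

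$$L(\beta)=\sum_{i=1}^N\{b(\mathbf X_i^T\beta)-y_i\mathbf X_i^T\beta\},\qquad b''>0,\quad |b'''|\le b''.$$

This condition, which was used by Bach [16], holds for logistic, Poisson, and normal regression. The candidate coefficients lie in a known compact convex set $\Theta$ with

$$|\mathbf X_i^T\beta|\le R\quad\text{for all } i\text{ and all }\beta\in\Theta, \tag{1}$$

where $R\ge1$. The design may have any rank. We let $\|\beta\|_0$ be the number of nonzero coefficients and write

$$L_k=\min\{L(\beta):\beta\in\Theta,\ \|\beta\|_0\le k\},$$

considering only those $k$ for which this set is nonempty.

A *protocol* may use shared randomness, any number of rounds of broadcast messages, and unlimited local computation. Its *cost* is the total number of bits sent. The server holds no data, so the output is determined by the messages and the shared randomness.

To count bits, we choose units in which the predictors are integers. We let $2^\omega$ bound the absolute values of the data and of the coordinates of points in $\Theta$. The symbol $\mathrm{poly}$ denotes a polynomial of fixed degree in $K,p,R,\omega,\log N$, and any displayed arguments. Its coefficients may depend on $b$.

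### 2.2. Capped Deviances and Their Representatives

The sites first fit the full model (see Appendix A.3). They obtain $\beta^{(0)}\in\Theta$ whose gradient $g=\nabla L(\beta^{(0)})$ satisfies

$$g^T(\beta-\beta^{(0)})\ge-1\quad\text{for all }\beta\in\Theta. \tag{2}$$

We denote $\eta_i=\mathbf X_i^T\beta^{(0)}$, $w_i=b''(\eta_i)$, $u_i(\beta)=\mathbf X_i^T(\beta-\beta^{(0)})$, and

$$D_i(\beta)=b(\eta_i+u_i(\beta))-b(\eta_i)-b'(\eta_i)u_i(\beta)\ge0 .$$

Then

$$L(\beta)=L(\beta^{(0)})+g^T(\beta-\beta^{(0)})+\sum_iD_i(\beta). \tag{3}$$

As in [14,15], the score is matched separately. The remaining terms $D_i$ do not involve $y_i$.

A small sample cannot estimate $\sum_iD_i(\beta)$ for all submodels, because a submodel may fail badly on only a few records. We therefore give each record a *cap* $c_i$ and estimate only $\sum_i\min\{D_i(\beta),c_i\}$. A *representative* is a triple $(\mathbf X_i,c,c')$ with $c<c'$. Its *value* at $\beta$ is

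$$\frac{\min\{D_i(\beta),c'\}-\min\{D_i(\beta),c\}}{c'-c}\in[0,1].$$

### 2.3. Averaged Representative Approach

Algorithm 1 doubles a cap whenever the selected submodel exceeds it. Each selected submodel may still fit poorly, but different ones fail on different records. In an average of $m$ submodels, a single failure moves a linear predictor by at most $2R/m$. This is the origin of the exponent.

> **Algorithm 1:** Averaged representative selection.
>
> **Data:** A finite set $\mathcal B\subset\Theta$, a penalty $\mathrm{pen}\ge0$, an integer $m\ge1$, $\varepsilon\in(0,1/4]$, and $\Lambda\ge1$.
>
> Set $\Delta=2R$, $T=\lceil2\Delta^2e^{\Delta/m}/\varepsilon\rceil$, and $\tau=\varepsilon^2\Lambda/\log(e|\mathcal B|)$.
>
> Pool $H=\sum_i\hat w_i\mathbf X_i\mathbf X_i^T$, where $\hat w_i$ is the power of two in $[w_i,2w_i)$.
>
> Let $\mathcal B_0=\{\beta\in\mathcal B:(\beta-\beta^{(0)})^TH(\beta-\beta^{(0)})\le4\Delta\Lambda\}$.
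>
> Let $U_i^2=4\Delta\Lambda\,\mathbf X_i^TH^+\mathbf X_i$, where $H^+$ is the pseudoinverse. Set $c_i^{(0)}=0$ and $c_i^{(1)}=T\hat w_iU_i^2$.
>
> **For** $t=1,\dots,T$:
>
> 1. For each $i$ with $c_i^{(t)}>c_i^{(t-1)}$, send an independent Poisson number of copies of $(\mathbf X_i,c_i^{(t-1)},c_i^{(t)})$, with mean $(c_i^{(t)}-c_i^{(t-1)})/\tau$.
> 2. Let $\widehat Q_t(\beta)$ be $\tau$ times the total value of all representatives sent so far. Choose $\beta^{(t)}\in\mathcal B_0$ minimizing $g^T(\beta-\beta^{(0)})+\widehat Q_t(\beta)+\mathrm{pen}(\beta)$ to within $\varepsilon\Lambda$.
> 3. Let $E_t=\{i:D_i(\beta^{(t)})>c_i^{(t)}\}$. Obtain $c^{(t+1)}$ by doubling the caps in $E_t$ and keeping the others.
>
> **Report** $\bar\beta=m^{-1}\sum_{l=1}^m\beta^{(t_l)}$, where $t_1,\dots,t_m$ are independent and uniform on $\{1,\dots,T\}$.

**Proposition 1.** *Let $C^*=\min_{\mathcal B}(L+\mathrm{pen})$. Suppose that (2) holds and $\Lambda\ge C^*-L(\beta^{(0)})+1$. Then*

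$$\mathbb E\Big[L(\bar\beta)+\frac1m\sum_{l=1}^m\mathrm{pen}(\beta^{(t_l)})\Big]\le C^*+8\varepsilon\Lambda .$$

*The expected total number of representatives is at most $120\,pR^3\varepsilon^{-3}e^{2R/m}\log(e|\mathcal B|)$.*

**Remark 1.** The initial caps are scaled leverage scores. Doubling on violated constraints is due to Clarkson [17], and sparsifying an average by sampling is Maurey's argument [18]. The point of the caps is that their total grows only additively in $t$.

**Remark 2.** Suppose that all $U_i\le1$, which holds when every fitted linear predictor has a sufficiently small standard error. Then no cap is exceeded, and Step 1 of the proof gives the same guarantee with $T=m=1$. The exponential cost therefore does not arise for regular data.

## 3. Model Selection and Variable Selection Using Averaged Representatives

### 3.1. Subset Selection and Information Criteria

Given $k$, $m$, and $\delta\in(0,1]$, we seek $\bar\beta\in\mathbb R^p$ with

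$$\|\bar\beta\|_0\le mk\qquad\text{and}\qquad L(\bar\beta)\le L_k+\delta\,(1+L_k-L_p). \tag{4}$$

**Theorem 1.** *There is a protocol of cost $e^{2R/m}\,\mathrm{poly}(1/\delta)$ that achieves (4) with probability at least $2/3$ for every dataset satisfying (1).*

Up to a factor of two and an additive constant, $L_k+\lambda k$ is the AIC for $\lambda=1$ and the BIC for $\lambda=\frac12\log N$.

**Corollary 1.** *For every $\lambda>0$, a protocol of cost $e^{2R/m}\,\mathrm{poly}(\lambda,1/\delta)$ finds $\hat k$ and $\bar\beta$ with $\|\bar\beta\|_0\le m\hat k$ such that, with probability at least $2/3$,*

$$L(\bar\beta)+\lambda\hat k\le\min_k(L_k+\lambda k)+\delta .$$

In particular, the cost is polynomial as soon as $m\ge R/\log(2p)$.

**Remark 3.** Our representatives contain predictor vectors of actual records. If only aggregates may leave a site, a greedy scheme in the style of [19] gives a weaker result. Let $\theta=1/(4R)$, and let $g_a$ and $H_a$ be the pooled gradient and Hessian at the current estimate $a\in\Theta$. Choose a $k$-sparse $\beta\in\Theta$ minimizing $g_a^Th+\theta h^TH_ah$, where $h=\beta-a$, and move to $a+\theta h$. Lemma A1 gives

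$$L(a+\theta h)-L(a)\le\theta\,(g_a^Th+\theta h^TH_ah)\le\theta\,\{L_k-L(a)\}.$$

For logistic regression started at $0\in\Theta$, this achieves (4) with $m=\lceil4R\log(N/\delta)\rceil$. A learning rate, which [15] introduced to stabilize the iterations, thus also turns selection into averaging.

### 3.2. The Exponent Is Exact

The next theorem applies to all protocols, whether or not they use representatives. The output need not be an average and need not lie in $\Theta$.

**Theorem 2.** *For every $\zeta\in(0,1/2]$, there is a constant $C_\zeta$ with the following property. Let $m\ge2$ and $R\ge C_\zeta\,m\log m$. Then there are $k$, $\Theta$,*

$$p\le e^{\zeta R/m},\qquad N\le e^R,\qquad\omega=O(p\log p+\log R),$$

*such that every two-site protocol for logistic regression that achieves (4) with $\delta=1$, with probability at least $2/3$ on every dataset satisfying (1), has cost at least*

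$$e^{(2-\zeta)R/m}.$$

Since $\zeta$ is arbitrary, the factor $e^{2R/m}$ in Theorem 1 cannot be replaced by $e^{cR/m}$ for any $c<2$ and any $m\ge2$, whatever the polynomial. For $m=2$, the lower bound is at least $N^{1-\zeta/2}$.

### 3.3. Binary Predictors and a Correctly Specified Model

The designs in Theorem 2 are badly conditioned. At the price of the constant in the exponent, the obstruction also occurs for $\pm1$ predictors and for prediction rules of any form.

For independent responses $y_i\sim\mathrm{Bernoulli}(\pi_i)$, let $\mathrm{KL}(\beta)$ be the Kullback–Leibler divergence from their joint law to the logistic model with coefficient $\beta$. Call an instance *$k$-clear* if $\mathbf X_i\in\{\pm1\}^p$ and the responses follow a logistic model with $\|\beta^*\|_0=k$, $\|\beta^*\|_1=R$, and $|\mathbf X_i^T\beta^*|\ge R/2$ for all $i$.

**Theorem 3.** *Let $k$ be a positive multiple of 8, $s=mk$, $p\ge2^{19}s$, and $R\ge8s\log(ep/s)$. Suppose that a two-site protocol has either of the following guarantees on all $k$-clear instances:*

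*(i) with probability at least $3/4$, it returns a classification rule that uses at most $s$ predictors and misclassifies fewer than $e^{R/8}/2$ records;*

*(ii) it returns $\bar\beta$ with $\|\bar\beta\|_0\le s$ and $\mathbb E\,\mathrm{KL}(\bar\beta)\le e^{R/8}/30$.*

*Then its cost is at least $c\,\{p/(16s)\}^{k/16}$, where $c>0$ is an absolute constant.*

For the smallest permitted $R$, this bound is $e^{\Omega(R/m)}$. Part (i) shows that changing the link function does not help.

## 4. Prediction Risk of the Averaged Model

We now consider logistic regression with independent responses and arbitrary $\pi_i\in[0,1]$. The model may be misspecified.

**Theorem 4.** *Let $\gamma\in(0,1/2]$ and $\lambda=40R\log(5p)/\gamma$. For every $m\ge1$, there is a protocol of expected cost $e^{2R/m}\,\mathrm{poly}(1/\gamma)$ such that, for every design satisfying (1),*

$$\mathbb E\Big[\mathrm{KL}(\bar\beta)+\frac\lambda m\|\bar\beta\|_0\Big]\le\min_{\beta\in\Theta}\big\{(1+6\gamma)\,\mathrm{KL}(\beta)+6\lambda(\|\beta\|_0+1)\big\}.$$

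Suppose that the true coefficient vector is $k$-sparse and lies in $\Theta$, and take $m=\lceil R\rceil$. The protocol then has polynomial cost, risk $O(Rk\log p)$, and $O(Rk)$ variables on average. For comparison, the oracle inequality of Abramovich and Grinshtein [20] for pooled data has a factor of order $e^R$ in place of $R$. The linear factor cannot be removed.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all positive integers $R$, $k$, and $p\ge2k$, some design has the following property. For every estimator $\hat\beta\in\mathbb R^p$ based on the pooled data, there is a true $k$-sparse $\beta^*$ with $\max_i|\mathbf X_i^T\beta^*|\le R$ and*

$$\mathbb E\,\mathrm{KL}(\hat\beta)\ge cRk\log(p/k).$$

Thus, the rate in Theorem 4 is minimax over designs when $k\le\sqrt p$.

## 5. Conclusions

For logistic regression on localized data, using at most $m\ge2$ times as many variables as the best submodel costs $e^{(2+o(1))R/m}$ bits in the worst case, up to polynomial factors. No construction of representatives can avoid this cost. Prediction has no such barrier: an average of about $R$ submodels attains the minimax risk with polynomial communication, under any degree of collinearity.

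Our results concern communication only. Step 2 of Algorithm 1 is an exhaustive search, and the algorithm offers no formal privacy guarantee. It remains open whether the exact exponent can be attained with aggregates alone, and whether it is the same for binary predictors.

## Appendix A. Proofs of the Upper Bounds

### A.1. An Elementary Lemma

The two-sided Taylor bounds below are of the type used in [16].

**Lemma A1.** *Fix $\eta$, and let $w=b''(\eta)$ and $d(u)=b(\eta+u)-b(\eta)-b'(\eta)u$. Then*

$$\frac{wu^2}{2+|u|}\le d(u)\le w(e^{|u|}-1-|u|).$$

*In particular, $d(u)\le wu^2$ for $|u|\le1$. Moreover, for $u,v\in[-\Delta,\Delta]$,*

$$d(u)+\Delta w\le e^{|u-v|}\{d(v)+\Delta w\}. \tag{A1}$$

**Proof.** Integrate $we^{-|u|}\le d''(u)\le we^{|u|}$ twice. The lower bound then follows from $e^{-x}+x-1\ge x^2/(2+x)$ for $x\ge0$, which is equivalent to $(2+x)e^{-x}\ge2-x$.

Integrating $|d'''|\le d''$ gives $d''\le w+|d'|$. Integrating again gives $|d'(u)|\le w|u|+d(u)$. Hence, $\log(d+\Delta w)$ is 1-Lipschitz on $[-\Delta,\Delta]$. ∎

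### A.2. Proof of Proposition 1

Let $\beta^\circ$ attain $C^*$. By (2) and (3), $\sum_iD_i(\beta^\circ)\le\Lambda$. Since $|u_i|\le\Delta$ and $\Delta\ge2$, Lemma A1 gives $\sum_i\hat w_iu_i(\beta^\circ)^2\le4\Delta\Lambda$. Thus, $\beta^\circ\in\mathcal B_0$. We write

$$Q_t(\beta)=\sum_i\min\{D_i(\beta),c_i^{(t)}\},\qquad\tilde L_t=L(\beta^{(t)})-\sum_{i\in E_t}D_i(\beta^{(t)}),$$

and let $\operatorname{avg}_t$ denote the average over $t=1,\dots,T$.

*Step 1: The capped criterion.* Fix $\beta$, and set $Q_0=\widehat Q_0=0$. The caps $c^{(t)}$ are determined before the sample of round $t$ is drawn. Given the past, $\widehat Q_t(\beta)-\widehat Q_{t-1}(\beta)$ has mean $Q_t(\beta)-Q_{t-1}(\beta)$. Hence,

$$\mathbb E\widehat Q_t(\beta^\circ)=\mathbb EQ_t(\beta^\circ)\le\sum_iD_i(\beta^\circ).$$

If $n$ is Poisson with mean $a$ and $\phi\in[0,1]$, then $\mathbb Ee^{-\varepsilon n\phi}\le e^{-\varepsilon(1-\varepsilon)a\phi}$. Therefore,

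$$\exp\big[(\varepsilon/\tau)\{(1-\varepsilon)Q_t(\beta)-\widehat Q_t(\beta)\}\big]$$

is a supermartingale starting at 1. Summing over $\mathcal B$ and applying Jensen's inequality gives

$$\mathbb E\max_{\beta\in\mathcal B}\{(1-\varepsilon)Q_t(\beta)-\widehat Q_t(\beta)\}\le\varepsilon\Lambda .$$

Comparing $\beta^{(t)}$ with $\beta^\circ$ in the minimization, we obtain

$$\mathbb E\big[g^T(\beta^{(t)}-\beta^{(0)})+(1-\varepsilon)Q_t(\beta^{(t)})+\mathrm{pen}(\beta^{(t)})\big]\le C^*-L(\beta^{(0)})+2\varepsilon\Lambda .$$

By (2), this implies $(1-\varepsilon)\mathbb EQ_t(\beta^{(t)})\le(1+2\varepsilon)\Lambda$. Consequently,

$$\mathbb EQ_t(\beta^{(t)})\le2\Lambda,\qquad\mathbb E[\tilde L_t+\mathrm{pen}(\beta^{(t)})]\le C^*+4\varepsilon\Lambda . \tag{A2}$$

*Step 2: The caps.* Each $\mathbf X_i$ lies in the range of $H$, so $|u_i(\beta)|\le U_i$ on $\mathcal B_0$. If $U_i\le1$, then $D_i\le w_iU_i^2\le c_i^{(1)}$ on $\mathcal B_0$, and $i$ belongs to no $E_t$. Otherwise, $c_i^{(1)}\ge Tw_i\ge2w_i$, while $D_i\le w_ie^\Delta$. The cap can then be doubled at most $\Delta/\log2$ times. Thus,

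$$\#\{t:i\in E_t\}\le2\Delta,\qquad T\sum_{i\in E_t}w_i\le\sum_{i\in E_t}c_i^{(t)}\le Q_t(\beta^{(t)}). \tag{A3}$$

The initial caps sum to $4T\Delta\Lambda\operatorname{rank}(H)$. By (A2) and (A3), each round adds at most $2\Lambda$ in expectation. The expected number of representatives is therefore at most $(4\Delta p+2)T\Lambda/\tau$. Since $T\le3\Delta^2e^{\Delta/m}/\varepsilon$, this gives the stated bound.

*Step 3: Averaging.* Condition on everything except $t_1,\dots,t_m$, and fix $i$. Let $\alpha_i=\#\{t:i\in E_t\}/T$ and $\kappa=\Delta e^{\Delta/m}$. By (A3), $\alpha_i\kappa\le\varepsilon$. For $j=\#\{l:i\in E_{t_l}\}$, we have

$$\mathbb Ee^{\Delta j/m}=\{1+\alpha_i(e^{\Delta/m}-1)\}^m\le e^{\alpha_i\kappa}\le1+2\alpha_i\kappa .$$

Let $v=m^{-1}\sum_{l:\,i\notin E_{t_l}}u_i(\beta^{(t_l)})$. Then $|u_i(\bar\beta)-v|\le\Delta j/m$. By (A1), convexity, and $d(0)=0$,

$$D_i(\bar\beta)\le\frac{e^{\Delta j/m}}m\sum_{l:\,i\notin E_{t_l}}D_i(\beta^{(t_l)})+\Delta w_i(e^{\Delta j/m}-1).$$

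On the event $i\notin E_{t_l}$, the count $j$ depends only on the other $m-1$ draws. Independence and $2\Delta\kappa\le\varepsilon T$ therefore give

$$\mathbb ED_i(\bar\beta)\le(1+2\varepsilon)\operatorname{avg}_t\big[D_i(\beta^{(t)})1\{i\notin E_t\}\big]+\varepsilon T\alpha_iw_i .$$

Summing over $i$ and using (A3), we find

$$\mathbb E\sum_iD_i(\bar\beta)\le\operatorname{avg}_t\Big[\sum_{i\notin E_t}D_i(\beta^{(t)})+2\varepsilon Q_t(\beta^{(t)})\Big].$$

The other terms of (3) are affine in $\beta$. Removing the conditioning yields

$$\mathbb EL(\bar\beta)\le\mathbb E\operatorname{avg}_t\tilde L_t+4\varepsilon\Lambda . \tag{A4}$$

Together with (A2), this proves the proposition. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

*Nets.* On $\Theta$, the function $L$ has a known Lipschitz constant $2^{\mathrm{poly}}$. By taking a net for each support, we obtain a public finite subset of $\Theta$ that approximates every $\beta\in\Theta$ to within $\epsilon_0$ in $L$ without enlarging its support. The logarithm of its size is $\mathrm{poly}(\log(1/\epsilon_0))$.

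*The full model.* We use the standard cutting-plane argument on such a net. Let $z$ be a centerpoint of the remaining net points. That is, $z$ lies in their convex hull, and every closed half-space containing $z$ contains at least a fraction $1/(p+1)$ of them.

The sites send rounded contributions to $L(z)$ and $\nabla L(z)$, so that the totals $L(z)$ and $\nabla L(z)^T(\beta-z)$ are accurate to $\epsilon_0$ on $\Theta$. Discard every net point for which the rounded inner product is nonnegative. Each discarded point satisfies $L(\beta)\ge L(z)-\epsilon_0$. After polynomially many steps, no point remains. The queried point $\beta^{(0)}$ with the least rounded value satisfies $L(\beta^{(0)})\le L_p+4\epsilon_0$.

Let $V=1+4R^2N\max_{[-R,R]}b''$ and $\epsilon_0=1/(8V)$. For $h=\beta-\beta^{(0)}$ with $\beta\in\Theta$,

$$-\frac1{2V}\le L(\beta^{(0)}+h/V)-L(\beta^{(0)})\le\frac{g^Th}V+\frac1{2V}.$$

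This proves (2).

*Bits.* The entries of $H$ have polynomially many binary digits. The tolerance in step 2 of the algorithm allows $g$ to be rounded. A representative is determined by $\mathbf X_i$ and the number of times its cap has been doubled. A run therefore has expected cost $e^{2R/m}\,\mathrm{poly}(1/\varepsilon,\log|\mathcal B|)$.

*Theorem 1.* Let $e_k=L_k-L_p$, $\varepsilon=\delta/132$, and $\mathrm{pen}=0$. Let $\mathcal B$ be a net of the $k$-sparse points of $\Theta$ with accuracy $\varepsilon$. If $\Lambda\in[e_k+2,2e_k+4]$, Proposition 1 gives

$$\mathbb E[L(\bar\beta)-L_p]\le e_k+\delta(e_k+1)/4 .$$

Since $L(\bar\beta)\ge L_p$, Markov's inequality shows that $L(\bar\beta)\le L_k+\delta(e_k+1)/2$ with probability at least $\delta/6$.

Abort a run if $\mathcal B_0$ is empty, or if the number of representatives exceeds $12/\delta$ times the bound of Proposition 1. The success probability is still at least $\delta/12$. Make $\lceil24/\delta\rceil$ runs for each power of two $\Lambda\le2^{\mathrm{poly}}$, evaluate $L$ at the outputs to within $\delta/4$, and keep the best. This achieves (4) with probability at least $1-e^{-2}$. ∎

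*Corollary 1.* A minimizer $k$ of $L_k+\lambda k$ satisfies $L_k-L_p\le\lambda p$. Apply Theorem 1 for every $k$, with $\delta/(2+2\lambda p)$ in place of $\delta$. Then minimize $L(\bar\beta)+\lambda k$, evaluated to within $\delta/4$. ∎

## Appendix B. Proofs of the Lower Bounds

We use two published results.

**Set disjointness [21,22].** Suppose that two parties hold subsets $A_1$ and $A_2$ of an $n$-element set. Deciding whether they intersect, with error probability at most $1/3$, requires $\Omega(n)$ bits.

**Linearity testing ([23]; see also [24], Chapter 2).** Let $f$ be a map between finite abelian groups. Suppose that $\Pr\{f(x+y)\ne f(x)+f(y)\}\le\alpha<1/6$ for independent uniform $x$ and $y$. Then $f$ differs from some homomorphism on at most a fraction $2\alpha$ of its domain.

### B.1. Sparse Consistent Arrays

Encoding local assignments by indicator variables under linear consistency constraints is a device from hardness of approximation [25]. We need a version that recovers the weight $1/m$ without losing a constant factor.

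Let $q$ be a prime, $V=\mathbb F_q^r$, and $\Sigma=\mathbb F_q^d$. An *array* $\mu$ assigns a real signed measure $\mu_z$ on $\Sigma^3$ to each $z\in V^3$. It has $p=q^{3r+3d}$ entries. We set $k=q^{3r}$.

Matrices $G\in\mathbb F_q^{3\times3}$ act on triples by forming linear combinations. We call $\mu$ *consistent* if

$$\mu_{Gz}(\sigma)=\sum_{\sigma':\,G\sigma'=\sigma}\mu_z(\sigma')\qquad\text{for all }G,z,\sigma . \tag{B1}$$

For $x\in V$, $\sigma\in\Sigma$, and a linear map $u:V\to\Sigma$, define the linear forms

$$M=\mu_{(0,0,0)}(0,0,0),\qquad\nu_x(\sigma)=\mu_{(x,0,0)}(\sigma,0,0),\qquad a_u=q^{-r}\sum_x\nu_x(u(x)).$$

If $\mu$ is consistent, then each $\mu_{(z_0,z_1,z_2)}$ has total mass $M$ and marginals $\nu_{z_0},\nu_{z_1},\nu_{z_2}$.

Let $\mu^u$ be the array in which $\mu^u_z$ is the unit mass at $(u(z_0),u(z_1),u(z_2))$. It is consistent and has $k$ nonzero entries. It also satisfies $M=1$ and $a_{u'}\le1/q$ for all $u'\ne u$.

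**Lemma B1.** *Let $m(m+1)/\sqrt q\le\alpha<1/6$. Suppose that $\mu$ is consistent, has at most $mk$ nonzero entries, and satisfies $M>0$ and $\nu_x(\sigma)\ge-2M$ for all $x,\sigma$. Then $a_u\ge M(1/m-9\alpha)$ for some linear map $u$.*

**Proof.** Let $s(z)$ be the size of the support of $\mu_z$. For uniform $z$, we have $\mathbb Es(z)\le m$. Call $z$ *clean* if each of the first two coordinate maps is injective on this support.

Let $G$ be a uniform invertible matrix. Then $Gz$ is uniform, and the support of $\mu_{Gz}$ is the image under $G$ of the support of $\mu_z$. A given row of $G$ maps two distinct triples to the same value with probability at most $1/q$. Hence,

$$\Pr(z\text{ is not clean})\le\mathbb E\min\{1,s(z)^2/q\}\le\mathbb Es(z)/\sqrt q\le m/\sqrt q .$$

The support of $\nu_{z_0}$ has at most $s(z)$ points, so it has at most $m$ points with probability at least $1/(m+1)$. We can therefore fix such a $z_0$ for which $(z_0,x,y)$ is clean for all but a fraction $\alpha$ of the pairs $(x,y)$. Choose $\sigma_0$ with $w=\nu_{z_0}(\sigma_0)\ge M/m$.

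If $\mu_{(z_0,x,0)}$ has exactly one support point with first coordinate $\sigma_0$, let $f(x)$ be the second coordinate of that point. Otherwise, let $f(x)=0$.

Suppose that $(z_0,x,y)$ is clean. Its measure has exactly one support point $(\sigma_0,\sigma_1,\sigma_2)$ with first coordinate $\sigma_0$, and this point has weight $w$. Applying (B1) to pass to $(z_0,x,0)$, $(z_0,y,0)$, and $(z_0,x+y,0)$ gives

$$f(x)=\sigma_1,\qquad f(y)=\sigma_2,\qquad f(x+y)=\sigma_1+\sigma_2 .$$

Injectivity of the second coordinate also gives $\nu_x(f(x))=w$.

By linearity testing, $f$ agrees with a homomorphism $u$ outside a fraction $2\alpha$ of $V$. This $u$ is linear because $q$ is prime. Thus, $\nu_x(u(x))=w$ outside a fraction $3\alpha$ of $V$, and

$$a_u\ge(1-3\alpha)M/m-6\alpha M\ge M(1/m-9\alpha). \qquad∎$$

### B.2. Proof of Theorem 2

*Parameters.* Let $\alpha=\zeta/(100m)$, $r=\lceil12/\zeta\rceil$, and $\rho=\lfloor R/\log2\rfloor$. Choose a prime $q$ between $(2m^2/\alpha)^2$ and twice that number. Let $d$ be the largest integer such that the number $n=q^{rd}$ of linear maps satisfies

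$$n\le2^{\rho(2/m-23\alpha)} .$$

If $C_\zeta$ is large enough, then $\rho\alpha$ exceeds any prescribed constant, and

$$n\ge e^{(2-\zeta/2)R/m},\qquad p=q^{3r}n^{3/r}\le e^{\zeta R/m}.$$

*The data.* Write $\beta=(\log2)\mu$, and specify each predictor vector by a linear form $x(\mu)$. A record with response $y$ then has loss $\log(1+2^{x(\mu)})-y\,x(\mu)\log2$. Site $j$ is given a set $A_j$ of linear maps. We use four types of records. The first three are known to both sites and are held by site 1.

1. For each equation $c(\mu)=0$ of (B1), there are two records with form $\Gamma c$ and responses 0 and 1. The integer $\Gamma$ is chosen below.
2. There are three records with form $M$ and responses $1,1,0$. Their total loss is strictly convex in $M$, with its minimum at $M=1$. They are repeated $O(\alpha^{-2})$ times, so that an excess loss of at most 2 forces $|M-1|\le\alpha/2$.
3. For each $x$ and $\sigma$, there is a record with form $-\rho\{M+\nu_x(\sigma)\}/2$ and response 0.
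4. For each $u$, site $j$ has $J=\lfloor2^{\rho(1-\alpha)}/(20n)\rfloor$ records with form $\rho(2a_u1\{u\notin A_j\}-M)$ and response 0.

Let $\Theta$ be the convex hull of the points $(\log2)\mu^u$. Then (1) holds and $N\le e^R$. A change of units by the factor $2q^r$ makes all predictors integers.

Let $L_*$ be the least possible total loss of types 1 and 2. Every $\mu^u$ attains it. Given the output of the protocol, the sites *accept* if it has at most $mk$ nonzero entries, types 1–3 have total loss at most $L_*+2$, and type 4 has loss at most 2 at each site. This test takes two additional bits.

*Intersecting sets.* Let $u\in A_1\cap A_2$. At $\mu^u$, type 3 contributes at most $p2^{-\rho/2}\le0.1$. Type 4 contributes at most $2nJ2^{-\rho(1-2/q)}\le0.1$. Hence, $L_*\le L_p\le L_k\le L_*+0.2$. Any output satisfying (4) has loss at most $L_*+1.4$ and is accepted.

*Disjoint sets.* Suppose that an array $\mu$ is accepted. A pair of records of type 1 has loss at least $\Gamma|c(\mu)|\log2$, and its minimum loss is $2\log2$. Therefore, every equation of (B1) holds to within $5/\Gamma$.

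The matrix $C$ of these equations has $q^9p$ rows and entries in $\{0,\pm1\}$. For any set $S$ of columns, the product of the nonzero eigenvalues of $C_S^TC_S$ is a positive integer, and each eigenvalue is at most $q^9p^2$. Every nonzero singular value of $C_S$ is thus at least $(q^9p^2)^{-p/2}$.

Project $\mu$ orthogonally onto the consistent arrays supported within its own support, and call the result $\mu'$. A suitable $\Gamma=2^{O(p\log p)}$ ensures $\|\mu-\mu'\|_\infty\le\alpha/4$.

Type 2 gives $|M(\mu')-1|\le\alpha$. Type 3 gives $\nu_x(\sigma)\ge-M-6/\rho$ at $\mu$, and hence $\nu_x(\sigma)\ge-2M$ at $\mu'$. Lemma B1 provides a map $u$ with

$$2a_u(\mu')-M(\mu')\ge M(\mu')(2/m-1-18\alpha).$$

It follows that $2a_u(\mu)-M(\mu)\ge2/m-1-21\alpha$. The right-hand side is negative because $m\ge2$.

This $u$ is missing from some $A_j$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, the type 4 loss at site $j$ is at least

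$$J(\log2)\,2^{\rho(2/m-1-21\alpha)}\ge\frac{\log2}{40}\,2^{\rho\alpha}>2 .$$

This contradicts acceptance.

The sites therefore decide disjointness with error probability at most $1/3$. The cost is $\Omega(n)$, which exceeds $e^{(2-\zeta)R/m}$ when $C_\zeta$ is large. ∎

### B.3. Proof of Theorem 3

*A set system.* We use the usual random construction of an expanding family. Let $q=\lfloor p/k\rfloor$ and $n=\lfloor\{q/(8m)\}^{k/16}\rfloor$. Arrange $kq$ of the predictors in $k$ rows of length $q$. Form sets $S_1,\dots,S_n$ by choosing one uniform element from each row, independently.

Reveal any $j\le8m$ of these sets one element at a time. Each element repeats an earlier one with conditional probability at most $8m/q\le2^{-16}$. The probability of more than $jk/8$ repetitions is thus at most

$$2^{jk}(8m/q)^{jk/8}\le(8m/q)^{jk/16}\le n^{-j}.$$

Since $\sum_{j\ge2}\binom njn^{-j}<1$, we may fix a family in which any $j\le8m$ sets cover at least $7jk/8$ elements. By Hall's theorem, any $j\le8m$ of them contain pairwise disjoint *cores* of size $7k/8$.

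*The data.* For each set $W$ of at most $s$ predictors, let $z_W$ equal $-1$ on $W$ and $+1$ elsewhere. Given $A_j\subset\{1,\dots,n\}$, call $W$ *admissible* for site $j$ if $|W\cap S_a|\le k/4$ for all $a\in A_j$.

Let $J=\lceil e^{R/8}\rceil$. For each $W$, site 1 holds $J$ copies of $(z_W,1)$, and site 2 holds $J$ copies of $(-z_W,0)$. A site replaces $W$ by the empty set when $W$ is not admissible for it. Then $N\le2J(ep/s)^s\le4e^{R/4}$.

The sites accept if the reported rule uses at most $s$ predictors and makes fewer than $e^{R/8}/2$ errors at each site. In case (ii), the rule is the sign of the linear predictor.

*Intersecting sets.* Let $a\in A_1\cap A_2$ and $\beta^*=(R/k)\mathbf 1_{S_a}$. Every linear predictor has the correct sign and absolute value at least $R/2$. Responses drawn from this model form a $k$-clear instance. They equal the given responses with probability at least $1-4e^{-R/4}$.

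In case (i), the sites therefore accept with probability at least $2/3$. In case (ii), each misclassified record contributes at least $1/3$ to $\mathrm{KL}(\bar\beta)$, by Pinsker's inequality. Markov's inequality gives $\Pr\{\mathrm{KL}(\bar\beta)\ge e^{R/8}/6\}\le1/5$, and the same conclusion follows.

*Disjoint sets.* Let $S$ be any set of at most $s$ predictors. Call $a$ *heavy* if $|S\cap S_a|>k/4$. There are fewer than $8m$ heavy indices, since otherwise $8m$ disjoint cores would each contain more than $k/8$ elements of $S$.

Choose disjoint cores for all heavy indices. Let $W_2$ be the part of $S$ covered by the cores of the heavy indices in $A_1$, and let $W_1=S\setminus W_2$. Because $A_1$ and $A_2$ are disjoint, $W_j$ misses the core of every heavy index in $A_j$. Hence, $W_j$ is admissible for site $j$.

The vectors $z_{W_1}$ and $-z_{W_2}$ agree on $S$ and carry opposite responses. Every rule based on $S$ thus makes at least $J$ errors, and the sites reject. If the protocol exceeds its stated cost on these inputs, they stop it and reject. The disjointness bound now gives the result. ∎

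## Appendix C. Proofs of the Risk Bounds

### C.1. Two Preliminary Bounds

Let $\mathbf X$ be the design matrix, $\xi_i=y_i-\pi_i$, $v_i=\pi_i(1-\pi_i)$, and $\|x\|_v^2=\sum_iv_ix_i^2$. Let $\ell_i(\eta)$ be the divergence from $\mathrm{Bernoulli}(\pi_i)$ to the Bernoulli law with log-odds $\eta$. Then $\ell_i'=b'-\pi_i$, and

$$\mathrm{KL}(\beta)=\sum_i\ell_i(\mathbf X_i^T\beta)=L(\beta)+\xi^T\mathbf X\beta+\text{constant}. \tag{C1}$$

The minimizer $\eta^*$ of $\ell_i$ on $[-R,R]$ satisfies $b''(\eta^*)\ge v_i$. Lemma A1 therefore gives $\ell_i(\eta)\ge v_i(\eta-\eta^*)^2/(4R)$ on this interval. Consequently,

$$v_i(\eta-\eta')^2\le8R\{\ell_i(\eta)+\ell_i(\eta')\}\qquad\text{for }\eta,\eta'\in[-R,R]. \tag{C2}$$

**Lemma C1.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le2$ such that*

$$\xi^Tx\le\frac\gamma{8R}\|x\|_v^2+\lambda(|S|+Z)$$

*for every set $S$ of columns of $\mathbf X$ and every $x$ in their span with $\|x\|_\infty\le2R$.*

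**Proof.** Fix $z>0$, and let $a=|S|\log(5p)+z$. Give the span the norm

$$\max\{\|x\|_\infty/(2R),\ \|x\|_v/(2R\sqrt a)\}.$$

Its unit ball has a $1/2$-net of at most $5^{|S|}$ points. By Bernstein's inequality, each of these points satisfies $\xi^Tx\le4Ra$ with probability at least $1-e^{-a}$. Over all $S$, the total failure probability is at most $(1+1/p)^pe^{-z}\le e^{1-z}$.

Outside this event, $\xi^Tx\le8Ra$ on each unit ball. Thus, whenever $\|x\|_\infty\le2R$,

$$\xi^Tx\le8Ra+4\sqrt a\,\|x\|_v\le\frac\gamma{8R}\|x\|_v^2+\frac{40Ra}\gamma\le\frac\gamma{8R}\|x\|_v^2+\lambda(|S|+z).$$

Let $Z$ be the least $z\ge0$ for which the resulting inequality holds for all $S$ and $x$. Then $\Pr(Z>z)\le e^{1-z}$, so $\mathbb EZ\le2$. ∎

### C.2. Proof of Theorem 4

Run Algorithm 1 with $\mathrm{pen}(\beta)=2\lambda\|\beta\|_0$, $\Lambda=2\lambda p+2$, and $\varepsilon=1/\Lambda$. Let $\mathcal B$ be the net of Appendix A.3 with accuracy 1. The conditions of Proposition 1 hold, and the cost is as stated.

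Fix $\beta'\in\Theta$, and write $F=\mathrm{KL}(\beta')$ and $k=\|\beta'\|_0$. Until the last step, expectations are conditional on the responses. Let

$$\tilde F_t=\mathrm{KL}(\beta^{(t)})-\sum_{i\in E_t}D_i(\beta^{(t)}),\qquad A=\mathbb E\operatorname{avg}_t\tilde F_t,\qquad P=\mathbb E\operatorname{avg}_t\|\beta^{(t)}\|_0 .$$

Since $\mathrm{KL}-L$ is affine, (A4) gives $\mathbb E\,\mathrm{KL}(\bar\beta)\le A+4$. Also, $\mathbb E\|\bar\beta\|_0\le mP$. With $x^{(t)}=\mathbf X(\beta^{(t)}-\beta')$, relations (A2) and (C1) and Lemma C1 give

$$A+\lambda P\le F+3\lambda k+\lambda Z+5+\frac\gamma{8R}\,\mathbb E\operatorname{avg}_t\|x^{(t)}\|_v^2 . \tag{C3}$$

For $i\notin E_t$, we bound the contribution to $\|x^{(t)}\|_v^2$ by (C2). For $i\in E_t$, let $e_i=\ell_i(\eta_i)+w_i$. The inequalities $\ell_i(\eta_i\pm1)\ge0$ and Lemma A1 imply $|b'(\eta_i)-\pi_i|\le e_i$. Hence, $v_i\le w_i+e_i\le2e_i$, and $v_i(x_i^{(t)})^2\le8R^2e_i$. The contribution of this record to $\tilde F_t$ is

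$$\ell_i(\eta_i)+\{b'(\eta_i)-\pi_i\}u_i(\beta^{(t)})\ge-2Re_i .$$

Combining the two cases,

$$\frac{\|x^{(t)}\|_v^2}{8R}\le\tilde F_t+F+3R\sum_{i\in E_t}e_i .$$

By (A2), (A3), and $T\ge8R^2/\varepsilon$,

$$3R\,\mathbb E\operatorname{avg}_t\sum_{i\in E_t}e_i\le\frac{3R\{4R\,\mathrm{KL}(\beta^{(0)})+2\Lambda\}}T\le2\varepsilon\,\mathrm{KL}(\beta^{(0)})+1 .$$

Condition (2) implies $L(\beta^{(0)})\le L(\beta')+1$. Applying (C1), (C2), and Lemma C1 with all $p$ columns gives $\mathrm{KL}(\beta^{(0)})\le3F+\Lambda+2\lambda Z$. The last display is therefore at most $F+3+2Z$. Substituting into (C3), we obtain

$$(1-\gamma)A+\lambda P\le(1+2\gamma)F+3\lambda k+(\lambda+1)Z+7 .$$

Finally, divide by $1-\gamma\ge1/2$ and average over the responses. This gives

$$\mathbb E\Big[\mathrm{KL}(\bar\beta)+\frac\lambda m\|\bar\beta\|_0\Big]\le(1+6\gamma)F+6\lambda k+4\lambda+22 .$$

Since $2\lambda\ge22$, the theorem follows. ∎

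### C.3. Proof of Proposition 2

Let $n=\lfloor\log_2(p/k)\rfloor$. Use a block-diagonal design with $k$ identical blocks, and set any unused columns to zero. Each block has $2^n$ columns, indexed by $\sigma\in\{1,2\}^n$.

For each $j\le n$, the block has two rows $(j,1)$ and $(j,2)$. Column $\sigma$ equals 0 in row $(j,\sigma_j)$ and $-1$ in the other row. For each $j$, the block also has $R$ auxiliary rows, in which all of its columns equal $1/R$.

Independently in each block, let $\beta^*$ put the coefficient $R$ on a uniformly chosen column. Fix a block and an index $j$. With probability at least $1/4$, both responses of pair $j$ are zero. On this event, $\sigma_j$ remains uniform given all the data. Let $h$ be the sum of the estimated coefficients in the block.

If $h<R/2$, each of the $R$ auxiliary rows has estimated log-odds below $1/2$ and true log-odds 1. Together, they contribute $\Omega(R)$ to the divergence.

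If $h\ge R/2$, the estimated log-odds of the pair sum to $-h$, so one of them is at most $-R/4$. With conditional probability $1/2$, that row has true log-odds 0. It then contributes at least $\log\cosh(R/8)\ge R\log\cosh(1/8)$.

Summing over the $kn$ pairs shows that the Bayes risk is $\Omega(Rkn)$, which proves the proposition. ∎
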